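\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Proof of Input-to-State Stability for Mean-Field Feedback with Bounded Density Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Mean-field feedback steers a robotic swarm along a reference density using an estimate of the swarm's own density.
A theorem of Zheng and Lin states that, under their control law, the $L^2$ tracking error is input-to-state stable with respect to the relative estimation error.
The known proof uses a well-posedness and positivity lemma, an abstract Lyapunov theorem and, implicitly, a uniform upper bound on the true density.
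We give a proof that needs none of these.
It assumes a bounded Lipschitz domain, uniformly bounded coefficients, a feedback gain bounded away from zero, a bounded reference density and a bounded estimate; the last condition is automatic for the Gaussian kernel estimator.
We test the error equation with the saturated tracking error, and observe that the part removed by the saturation is pointwise dominated by the estimation error.
The Poincar\'e inequality then gives explicit linear gains that do not depend on the initial density.
The same proof covers arbitrary estimates when a bound on the true density is given.
An example shows that, in dimension three or higher, the two bounds cannot both be dropped.
\end{abstract}

\section{Introduction}
This paper revisits the robustness of density tracking for robotic swarms.
The question arises in field estimation, where a regression model produces a time-varying reference density for the robots to follow \cite{zheng2021field}.
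The feedback law requires the density of the swarm, which can only be estimated, so one needs to know how estimation errors affect tracking.

The idea of choosing the velocity field so that the density error obeys a heat equation is due to Eren and A\c{c}{\i}kme\c{s}e \cite{eren2017velocity}.
Zheng, Han and Lin \cite{zheng2020transporting} extended it to stochastic robots with a fixed target.
They proved local input-to-state stability (ISS), under an $L^\infty$ smallness condition on the gradient part of the estimation error.
Zheng and Lin \cite[Theorem~2]{zheng2021field} then stated global ISS for a moving reference, with both parts of the estimation error measured in $L^2$.
This is the theorem that we reprove.

The argument in \cite{zheng2021field} is the only proof of it that we know.
It takes regularity and positivity from a lemma of \cite{zheng2020transporting}, differentiates the squared $L^2$ error, splits the dissipation with an auxiliary parameter, and applies the ISS Lyapunov theorem of \cite{dashkovskiy2013input}.
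The real obstacle is that the gradient part of the estimation error enters multiplied by the true density $p$.
In \cite{zheng2021field} this factor is replaced by a constant on the ground that $p>0$.
The step actually calls for an upper bound on $p$ that is uniform in time, and no such bound is derived there.
Moreover, any such bound is at least the supremum of the initial density, which the initial $L^2$ error does not control.

This leads us to look for a test function whose gradient vanishes wherever $p$ is large.
The saturated tracking error is one.
The part that saturation discards needs no dynamical estimate: a kernel estimate is bounded, so a large true density is itself a large estimation error.

Related results have appeared since \cite{zheng2021field}.
The papers \cite{zheng2021interconnected,zheng2021backstepping} treat other controllers with quadratic functionals, and their gains also depend on the true density.
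ISS in the Wasserstein metric is developed in \cite{pascual2026iss}, and a conditional Kullback--Leibler bound for a different tracking law is given in \cite{lei2026multi}.
Our tools are classical.
Truncated test functions go back to Stampacchia \cite{stampacchia1965} and are a standard device for equations with rough data \cite{boccardo1989}.
The associated functional is the Huber loss \cite{huber1964}, and modified Lyapunov functionals have been used for ISS of parabolic equations by J.~Zheng and Zhu \cite{zhu2020approximations,zhu2026unified}.
What we add is the use of the disturbance itself to bound the truncated part.

Our contribution has two parts.
First, we prove the theorem, for bounded data and a bounded reference as in \cite{zheng2021field}, from the chain rule, the Poincar\'e inequality and a scalar linear differential inequality.
No maximum principle, upper bound on $p$ or ISS Lyapunov theorem is needed, and the gains are the same for all initial densities.
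Second, we show that in dimension at least three ISS fails if arbitrary smooth estimates are admitted, so some property of the estimator has to be used.

Section~\ref{section:preliminaries} fixes notation, and Section~\ref{section:problem} describes the closed-loop system.
Section~\ref{section:main} contains the proof and compares its hypotheses with those of \cite{zheng2021field}.
Section~\ref{section:example} gives the example.

\section{Preliminaries}\label{section:preliminaries}
\subsection{Notation}
Throughout, $\Omega\subset\mathbb{R}^m$ is a bounded connected open set with Lipschitz boundary.
We write $\|\cdot\|$ for the $L^2(\Omega)$ norm, $\bar f$ for the mean of $f$, and $\langle\cdot,\cdot\rangle$ for the pairing of $H^1(\Omega)^*$ with $H^1(\Omega)$.
The Poincar\'e inequality provides $C=C(\Omega)$ such that
\begin{equation}\label{eq:poincare}
    \|f-\bar f\|\leq C\|\nabla f\|,\quad f\in H^1(\Omega).
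\end{equation}
Let $\mathcal{W}$ be the usual energy space of functions $f\in L^2(0,T;H^1)$ with $\partial_tf\in L^2(0,T;(H^1)^*)$ for every finite $T$.
On each $[0,T]$ it embeds in $C([0,T];L^2)$ and contains $C^1([0,T];H^1)$ as a dense subspace \cite[Ch.~1]{lions1972}.

For $M>0$, let $S(s)$ be the point of $[-M,M]$ nearest to $s$.
Put $H(s)=s^2-(s-S(s))^2$, so that $H'=2S$.
For $f\in\mathcal{W}$ the function $\int_\Omega H(f)dx$ is absolutely continuous in time, and the chain rule gives, almost everywhere,
\begin{equation}\label{eq:chain}
\begin{split}
    \nabla S(f)&=\mathbf{1}_{\{|f|<M\}}\nabla f,\\
    \frac{d}{dt}\int_\Omega H(f)dx&=2\langle\partial_tf,S(f)\rangle.
\end{split}
\end{equation}
The first formula is \cite[Theorem~7.8]{gilbarg2001}.
The second is clear for $f\in C^1([0,T];H^1)$, and its integrated form extends by density.
Indeed, if $f_k\to f$ in $\mathcal{W}$, then $S(f_k)$ is bounded in $L^2(0,T;H^1)$ and tends to $S(f)$ in $L^2(0,T;L^2)$, hence weakly in $L^2(0,T;H^1)$.
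The second formula also holds with the identity map in place of $S$.

\subsection{Input-to-state stability}
A function $\gamma:\mathbb{R}_+\to\mathbb{R}_+$ is of class $\mathcal{K}$ if it is continuous, strictly increasing and zero at zero.
A continuous function $\beta(s,t)$ is of class $\mathcal{KL}$ if it is of class $\mathcal{K}$ in $s$ and, for $s>0$, decreases strictly to zero in $t$.

\begin{definition}[\cite{dashkovskiy2013input}]\label{def:ISS}
For inputs $u_1,u_2$, set $d_i(t)=\operatorname{ess\,sup}_{0<s<t}\|u_i(s)\|$.
A state $\Phi$ is ISS in $L^2$ with respect to $\|u_1\|$ and $\|u_2\|$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal{K}$, common to all trajectories, such that for all $t>0$
\[
    \|\Phi(t)\|\leq\beta(\|\Phi(0)\|,t)+\gamma\big(d_1(t)+d_2(t)\big).
\]
\end{definition}

\section{Problem Formulation}\label{section:problem}
We recall the system of \cite{zheng2021field}.
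The swarm density $p$ and the reference density $p_{\text{r}}\geq0$ satisfy
\begin{align}
    \partial_tp&=\nabla\cdot\big(\nabla(\sigma p)-vp\big),\label{eq:FP}\\
    \partial_tp_{\text{r}}&=-\nabla\cdot(v_{\text{r}}p_{\text{r}})\label{eq:reference}
\end{align}
in $\Omega\times(0,\infty)$, with no flux through $\partial\Omega$.
Both have unit mass initially.
Here $\sigma(\cdot,t)\in W^{1,\infty}(\Omega)$ is the diffusion coefficient and $v_{\text{r}}$ is the reference velocity.
Solutions are understood weakly: $\partial_tf=\nabla\cdot J$ with no flux means that $f\in\mathcal{W}$ and, for almost every $t$, $J\in L^2(\Omega)$ and
\begin{equation}\label{eq:weak}
    \langle\partial_tf,\psi\rangle=-\int_\Omega J\cdot\nabla\psi\,dx,\quad\psi\in H^1(\Omega).
\end{equation}
This class includes the $H^1(\Omega\times(0,T))$ solutions of \cite{zheng2021field}.

Given a gain $\alpha(x,t)$ and a positive estimate $\hat p(\cdot,t)\in H^1(\Omega)$, the control law is
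\begin{equation}\label{eq:law}
    v=-\frac{\alpha\nabla(\hat p-p_{\text{r}})-\nabla(\sigma\hat p)-v_{\text{r}}p_{\text{r}}}{\hat p}.
\end{equation}
In \cite{zheng2021field}, $\hat p$ is the Gaussian kernel estimate with bandwidth $h$ built from the robot positions $X_1,\dots,X_n$:
\begin{equation}\label{eq:KDE}
    \hat p(x,t)=\frac{(2\pi h^2)^{-m/2}}{n}\sum_{i=1}^ne^{-|x-X_i(t)|^2/(2h^2)}.
\end{equation}
Whatever the positions are, $\hat p\leq(2\pi h^2)^{-m/2}$.

The tracking error is $\Phi=p-p_{\text{r}}$ and the relative estimation error is $\epsilon=\hat p/p-1$.
The two disturbances are
\[
    u_1=\frac{\nabla\epsilon}{1+\epsilon}=\frac{\nabla\hat p}{\hat p}-\frac{\nabla p}{p},\quad
    u_2=\frac{\epsilon}{1+\epsilon}=1-\frac{p}{\hat p}.
\]
We take the right-hand expressions as definitions, with $u_1=0$ where $p=0$.
Since $\nabla p=0$ almost everywhere on that set, the identities
\begin{equation}\label{eq:identities}
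    p\frac{\nabla\hat p}{\hat p}=\nabla p+pu_1,\qquad\frac{p}{\hat p}=1-u_2
\end{equation}
hold almost everywhere, whether or not $p$ is positive.

\begin{assumption}\label{asm:data}
Let $g=\alpha\nabla p_{\text{r}}+v_{\text{r}}p_{\text{r}}$.
There are constants $a>0$, $A$ and $G$ such that $\alpha\geq a$, $|\alpha-\sigma|\leq A$ and $|g|\leq G$ on $\Omega\times(0,\infty)$.
\end{assumption}

The same three constants appear in the gain in \cite{zheng2021field}.

\begin{problem}
Show that $\Phi$ is ISS in $L^2$ with respect to $\|u_1\|$ and $\|u_2\|$, without first estimating $p$ pointwise.
\end{problem}

\section{Main results}\label{section:main}
\subsection{Tracking error dynamics}
We first rederive the error equation of \cite{zheng2021field}.
The law \eqref{eq:law} can be written as
\begin{equation}\label{eq:law2}
    v=\nabla\sigma-(\alpha-\sigma)\frac{\nabla\hat p}{\hat p}+\frac{g}{\hat p}.
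\end{equation}
Multiplying by $p$ and using \eqref{eq:identities} gives
\[
    \nabla(\sigma p)-vp=\alpha\nabla p+(\alpha-\sigma)pu_1+gu_2-g.
\]
Since $v_{\text{r}}p_{\text{r}}-g=-\alpha\nabla p_{\text{r}}$, subtracting \eqref{eq:reference} from \eqref{eq:FP} yields
\begin{equation}\label{eq:error}
    \partial_t\Phi=\nabla\cdot\big[\alpha\nabla\Phi+(\alpha-\sigma)pu_1+gu_2\big]
\end{equation}
with no flux through $\partial\Omega$.
Taking $\psi=1$ in \eqref{eq:weak} shows that $\int_\Omega\Phi\,dx=0$ at all times.

\subsection{Robustness to estimation errors}
Case (i) below is the setting of the kernel estimator.
Case (ii) is the hypothesis used implicitly by the proof in \cite{zheng2021field}.

\begin{theorem}\label{thm:main}
Let $p$ and $p_{\text{r}}$ solve \eqref{eq:FP} and \eqref{eq:reference}, with $v$ given by \eqref{eq:law}, and let Assumption~\ref{asm:data} hold.
Suppose that for some $M>0$ one of the following holds on $\Omega\times(0,\infty)$:
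\[
    \text{(i) }\ \hat p\leq M\text{ and }p_{\text{r}}\leq M;\qquad\text{(ii) }\ |p|\leq2M.
\]
Then, with $\lambda=a/(2C^2)$, we have for all $t>0$
\begin{equation}\label{eq:estimate}
\begin{split}
    \|\Phi(t)\|^2\leq{}&e^{-\lambda t}\|\Phi(0)\|^2+2M^2d_2(t)^2\\
    &+\frac{2C^2}{a^2}\big(2MAd_1(t)+Gd_2(t)\big)^2.
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
In case (i), let $w=S(\Phi)$ and $r=\Phi-w$.
The number $\hat p-p_{\text{r}}$ lies in $[-M,M]$, and $w$ is the point of that interval nearest to $\Phi$.
Hence $|r|\leq|p-\hat p|=\hat p|u_2|$.
Together with \eqref{eq:chain}, this gives
\begin{equation}\label{eq:key}
\begin{gathered}
    |r|\leq M|u_2|,\\
    \nabla\Phi=\nabla w\ \text{ and }\ |p|\leq2M\quad\text{where }\nabla w\neq0.
\end{gathered}
\end{equation}
In case (ii), \eqref{eq:key} holds with $w=\Phi$ and $r=0$.

Fix $t>0$ and put $R=Md_2(t)$ and $D=2MAd_1(t)+Gd_2(t)$, which we may assume finite.
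By \eqref{eq:key} and continuity, $\|r\|\leq R$ on $[0,t]$.
Let $V=\|\Phi\|^2-\|r\|^2$.
Testing \eqref{eq:error} with $w$ and using \eqref{eq:chain} and \eqref{eq:key}, we obtain almost everywhere on $(0,t)$
\[
    \dot V\leq-2a\|\nabla w\|^2+2D\|\nabla w\|\leq-a\|\nabla w\|^2+D^2/a.
\]
Since $\Phi$ has mean zero, \eqref{eq:poincare} gives
\[
    \|\Phi\|\leq\|w-\bar w\|+\|r-\bar r\|\leq C\|\nabla w\|+\|r\|,
\]
and so $V\leq2C^2\|\nabla w\|^2+R^2$.
Therefore
\[
    \dot V\leq-\lambda V+\lambda R^2+D^2/a.
\]
Integrating, $V(t)\leq e^{-\lambda t}V(0)+R^2+D^2/(a\lambda)$.
As $V(0)\leq\|\Phi(0)\|^2$ and $\|\Phi(t)\|^2\leq V(t)+R^2$, this proves \eqref{eq:estimate}.
\end{proof}

The theorem of Zheng and Lin follows at once.

\begin{corollary}[ISS]\label{cor:ISS}
Let Assumption~\ref{asm:data} hold and let $p_{\text{r}}$ be bounded.
Under the law \eqref{eq:law} with the estimate \eqref{eq:KDE}, $\Phi$ is ISS in $L^2$ with respect to $\big\|\frac{\nabla\epsilon}{1+\epsilon}\big\|$ and $\big\|\frac{\epsilon}{1+\epsilon}\big\|$.
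Explicitly, with $M=\max\{(2\pi h^2)^{-m/2},\sup p_{\text{r}}\}$,
\begin{equation*}
\begin{split}
    \|\Phi(t)\|\leq{}&e^{-\lambda t/2}\|\Phi(0)\|+\frac{2\sqrt2\,CMA}{a}d_1(t)\\
    &+\sqrt2\Big(M+\frac{CG}{a}\Big)d_2(t).
\end{split}
\end{equation*}
\end{corollary}

\begin{proof}
Case (i) applies. Take square roots in \eqref{eq:estimate}.
\end{proof}

For a given reference and bandwidth, these constants do not depend on the initial density, the number of robots or their paths.
The corrected estimate suggested in \cite{zheng2021field}, obtained by adding a constant $c>0$ and renormalizing, is at most $(M+c)/(c|\Omega|)$ and so also falls under case (i).

\subsection{Comparison of hypotheses}
In \cite{zheng2021field}, $\alpha$ lies between two positive constants.
Theorem~2 there assumes that $v_i$, $\partial_iv_i$, $\sigma$, $\partial_i\sigma$ and $\partial_i^2\sigma$ are bounded, and that the initial density is bounded and positive.
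Since ISS concerns all $t>0$, we read the bounds on the data as uniform in time.
If they are given only on $[0,T]$, our proof gives \eqref{eq:estimate} on that interval.

These conditions imply Assumption~\ref{asm:data}.
The bounds involving $a$ and $A$ are immediate.
By \eqref{eq:law2},
\[
    g=\hat p(v-\nabla\sigma)+(\alpha-\sigma)\nabla\hat p,
\]
and the estimate \eqref{eq:KDE} and its gradient are bounded in terms of $h$ and $m$.
The conditions on $\partial_iv_i$, $\partial_i^2\sigma$ and the initial density are not used in our proof.

Boundedness of $p_{\text{r}}$ is not repeated in the statement of that theorem.
It is part of the requirement $p_{\text{r}}\in W^{2,\infty}$, given just before the theorem to guarantee its regularity conditions.
It also follows from Assumption~\ref{asm:data} whenever $v_{\text{r}}$ is bounded.
In that case $a|\nabla p_{\text{r}}|\leq G+p_{\text{r}}\sup|v_{\text{r}}|$, so $\log(1+p_{\text{r}})$ has uniformly bounded gradient and hence uniformly bounded oscillation on $\Omega$, while unit mass gives $\inf_xp_{\text{r}}\leq1/|\Omega|$.

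\begin{remark}
Case (ii) requires no bound on $\hat p$ or $p_{\text{r}}$.
Thus Theorem~\ref{thm:main} also covers every situation in which the argument of \cite{zheng2021field} can be completed by supplying an upper bound on $p$.
In that case our proof is the standard energy estimate.
Removing the bound on $p$ costs only the observation \eqref{eq:key}.
\end{remark}

\section{An example}\label{section:example}
We show that for $m\geq3$, Assumption~\ref{asm:data} does not imply ISS if $\hat p$ may be any smooth positive probability density.

Let $B_\rho$ be the ball of radius $\rho$ about the origin, and let $\Omega$ be the ball of unit volume about the origin.
Take $\alpha=1$, $\sigma=3$, $p_{\text{r}}=1$ and $v_{\text{r}}=0$.
Then $g=0$ and \eqref{eq:law2} becomes $v=2\nabla\log\hat p$.
Choose $\chi\in C_c^\infty(B_2)$ with $0\leq\chi\leq1$ and $\chi=1$ on $B_1$.
For small $\delta>0$ put $N=\delta^{-3m/5}$ and
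\[
    f(x)=N^{\chi(x/\delta)},\qquad p=\frac{f}{Z_1},\qquad\hat p=\frac{f^{3/2}}{Z_2},
\]
where $Z_1$ and $Z_2$ normalize the masses to one.
Then $vp=3\nabla p=\nabla(\sigma p)$, so $p$ is a smooth positive stationary solution of \eqref{eq:FP}.

We have $1\leq Z_1\leq Z_2\leq1+|B_2|\delta^{m/10}$, so $Z_1,Z_2\to1$ as $\delta\to0$.
Since $u_1=\frac12\nabla\log f$,
\[
    \|u_1\|^2=\tfrac14(\log N)^2\delta^{m-2}\int_{B_2}|\nabla\chi|^2dx\to0.
\]
The function $u_2=1-(Z_2/Z_1)f^{-1/2}$ is uniformly bounded and tends to zero at every $x\neq0$, so $\|u_2\|\to0$.
However,
\[
    \|\Phi\|^2=\|p\|^2-1\geq Z_1^{-2}|B_1|\delta^{-m/5}-1\to\infty.
\]
Letting $t\to\infty$ in Definition~\ref{def:ISS} would give $\|\Phi\|\leq\gamma(\|u_1\|+\|u_2\|)$ for every small $\delta$, which is impossible.

These estimates have no common upper bound, so they do not come from \eqref{eq:KDE} with a fixed bandwidth.
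The example therefore does not contradict the theorem of \cite{zheng2021field}.

\section{Conclusion and discussion}
We gave a direct proof that the tracking law of Zheng and Lin is ISS with respect to the relative estimation error, for bounded data and a bounded reference.
Saturating the test function replaces an upper bound on the unknown density by an upper bound on its estimate, which the controller knows.
The resulting gains are linear in $M$.
The a priori value of $M$ grows like $h^{-m}$ as the bandwidth shrinks, but Theorem~\ref{thm:main} allows the actual supremum of $\hat p$ and $p_{\text{r}}$ to be used instead.
Our example requires $m\geq3$, and we have not determined whether gains independent of $M$ exist in the plane.

\end{document}
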